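# Degrees of Freedom of Overspread Wireless Channels Under SNR-Independent Signaling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A channel with $L$ resolvable delays and $M$ resolvable Doppler shifts has $LM$ unknown coefficients per antenna pair in each packet of $N$ samples. For single-antenna links with continuously distributed inputs, the high-SNR pre-log is known to be $\max(0,1-\Delta)$, where $\Delta=LM/N$. In this paper, the pre-log of the Rayleigh block-fading virtual channel is optimized over all input distributions that do not depend on the SNR, singular ones included, in the limit of large $L$ and $M$. With one receive antenna and any number of transmit antennas, the optimum is $1+\Delta-\sqrt{\Delta^2+2\Delta}$ for every $\Delta\ge1$. It is $1/(4\Delta)$ for $1/2\le\Delta\le2/3$ and $1-\Delta$ for $\Delta\le1/2$; the range $2/3<\Delta<1$ is left open. With arbitrarily many antennas at both ends, the optimum is asymptotic to $1/(2\Delta)$ for large $\Delta$. These values are not the capacity pre-log in general: for $L=M$, SNR-dependent inputs do better by a factor that grows without bound in $\Delta$.**

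## I. Introduction

A receiver that does not know its channel loses part of its signal space. Bajwa, Sayeed, and Nowak [1] measured this loss by the number of receive dimensions spent on training. Using the virtual representation in angle, delay, and Doppler, they showed that sparse narrowband and wideband channels can be learned from far fewer dimensions than rich ones, which need one dimension per coefficient. We ask whether a *rich* channel, selective in both time and frequency, must consume one dimension per coefficient when the aim is to communicate.

The available evidence largely suggests that it must. A channel whose spread factor $\Delta$ exceeds one, called *overspread*, cannot be identified by any probing signal [2]. For single-antenna block fading, Kannu and Schniter proved that a frequency-selective channel costs one dimension per active tap [3], and that a doubly-selective channel has pre-log $\max(0,1-\Delta)$ under continuously distributed inputs [4]. Salim and Slock [5] found a positive pre-log for certain critically spread and mildly overspread stationary channels. High-SNR behavior in the overspread regime is raised as an open question in [6].

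We study the best pre-log $\chi_0$ of a single input distribution that is only scaled as the signal-to-noise ratio (SNR) grows. This is the relevant quantity for a transmitter that does not know the SNR, and the one computed by information-dimension methods [7], [8]. Define

$$\psi(\Delta)=1+\Delta-\sqrt{\Delta^2+2\Delta}.$$

For Rayleigh block fading with one receive antenna and any number of transmit antennas, we prove that, as the numbers of delays and Doppler shifts grow,

$$\chi_0\to\begin{cases}1-\Delta, & 0<\Delta\le 1/2,\\ 1/(4\Delta), & 1/2\le\Delta\le 2/3,\\ \psi(\Delta), & \Delta\ge1.\end{cases}\tag{1}$$

For $2/3<\Delta<1$ we prove the lower bound $\max\{1/(4\Delta),\psi(\Delta)\}$ but no matching converse. For $\Delta>2$ and arbitrary arrays at both ends, $\chi_0$ lies asymptotically between $\psi(\Delta)$ and $\psi(\Delta-2)$. The SNR tends to infinity first in all of these statements, and no claim is made about finite SNR.

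The gain comes from signals that make a rich channel act like a sparse one. We send solutions of short time-varying recursions, whose delayed and modulated copies span few dimensions, and place the data in the recursion coefficients. The converse counts all such low-dimensional spans using Kronecker's classification of matrix pencils.

Section II sets up the model, Section III gives two signaling schemes, and Section IV proves the converses. Section V shows that the restriction to SNR-independent inputs cannot be removed.

## II. Doubly-Selective Channel Modeling

### A. Virtual Representation

Consider packets of duration $T$ and bandwidth $W$, sent from $N_T$ antennas to $N_R$ antennas. Let $N=TW$ and $q=e^{2\pi\sqrt{-1}/N}$. On $\mathbb C^N$, define the cyclic delay $(\mathbf{Sx})(n)=\mathbf x(n-1)$ and the Doppler shift $(\mathbf{Zx})(n)=q^n\mathbf x(n)$, so that $\mathbf{ZS}=q\mathbf{SZ}$. Sampling the virtual representation [1, Eq. (3)], with a cyclic prefix, gives

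$$\mathbf y_i=\sqrt\rho\sum_{k=1}^{N_T}\mathbf H_{ik}\mathbf x_k+\mathbf w_i,\qquad \mathbf H_{ik}=\sum_{\ell=0}^{L-1}\sum_{m=0}^{M-1}H_v(i,k,\ell,m)\,\mathbf Z^m\mathbf S^\ell .\tag{2}$$

Here $L,M\le N$, and $M$ counts Doppler shifts of both signs; relabeling them from zero only modulates the output. The coefficients are i.i.d. $\mathcal{CN}(0,1/LM)$, redrawn in each packet, and unknown at both ends. The noise is white Gaussian with unit variance. We write $\mathcal B=\operatorname{span}\{\mathbf Z^m\mathbf S^\ell:0\le\ell<L,\ 0\le m<M\}$.

### B. SNR-Independent Signaling

*Definition 1 (SNR-Independent Pre-Log):* Let

$$\chi_0=\sup\ \limsup_{\rho\to\infty}\frac{I(\mathbf x;\mathbf y)}{N\log\rho},$$

where the supremum is over distributions of $\mathbf x=(\mathbf x_1,\dots,\mathbf x_{N_T})$ that satisfy $\mathbb E\|\mathbf x\|^2\le N$ and do not depend on $\rho$. The *large-packet limit* is $L,M\to\infty$ with $LM/N\to\Delta\in(0,\infty)$.

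Given the input, the noiseless signal at each receive antenna is Gaussian on the subspace $F(\mathbf x)=\sum_k\mathcal B\mathbf x_k$. The next lemma reduces $\chi_0$ to the geometry of these subspaces. It is a form of the Jacobian method used in [8], [9].

*Lemma 1 (Dimension Counting):*

(a) Let $\mathbf x(\xi)\in\mathbb C^N$ be holomorphic for $\xi$ in a ball, with $\dim\mathcal B\mathbf x(\xi)\le d$. If the differential of $(\xi,\mathbf H)\mapsto\mathbf{Hx}(\xi)$, $\mathbf H\in\mathcal B$, has rank $R$ at some point, then $N\chi_0\ge R-d$.

(b) Partition the inputs into finitely many constructible cells, with $\dim F(\mathbf x)$ constant on each. Say that a cell has *gain* at most $\mu+N_Rh$ if every $F(\mathbf x)$ in it has codimension $h$ in some member of a constructible family of subspaces, the family having dimension at most $\mu$. Then $N\chi_0$ is at most the largest gain of a cell.

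*Proof:* Let $\mathbf v$ be the noiseless output without the factor $\sqrt\rho$. Then $I(\mathbf x;\mathbf y)=I(\mathbf v;\mathbf y)-I(\mathbf v;\mathbf y\mid\mathbf x)$.

For any vector $\mathbf v$ with finite second moment, $I(\mathbf v;\sqrt\rho\,\mathbf v+\mathbf w)$ is within a constant of the entropy of $\lfloor\sqrt\rho\,\mathbf v\rfloor$. It equals $(R+o(1))\log\rho$ if $\mathbf v$ has a density on $\mathbb C^R$ [7], [10]. It is at most $(R+o(1))\log\rho$ if $\mathbf v$ lies in a complex algebraic set of dimension $R$, because such a set meets $O(t^{2R})$ unit cubes within radius $t$ [11].

For (a), use one antenna at each end, draw $\xi$ uniformly from a smaller ball, and rescale to meet the power constraint. Some $R\times R$ minor of the differential is nonzero almost everywhere, so $R$ coordinates of $\mathbf v$ have a joint density. Also, $I(\mathbf v;\mathbf y\mid\mathbf x)\le d\log\rho+O(1)$.

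For (b), revealing the cell costs $O(1)$. On a cell with $\dim F=d$, the vector $\mathbf v$ lies in an algebraic set of dimension at most $\mu+N_R(d+h)$. Fatou's lemma gives $I(\mathbf v;\mathbf y\mid\mathbf x)\ge(N_Rd-o(1))\log\rho$. ∎

## III. Signaling Over Highly Spread Channels

Conventional signaling lets $\mathbf x$ range over all of $\mathbb C^N$. Lemma 1(a), applied at $\mathbf H=\mathbf I$, then gives the familiar bound

$$N\chi_0\ge N-LM.\tag{3}$$

The two schemes below confine $\mathbf x$ to a thin set on which $\dim F(\mathbf x)$ is smaller. Both use one antenna at each end.

### A. Damped Tones and Pulses

Let $\boldsymbol\delta$ be the unit pulse at $n=0$ and $\mathbf 1$ the all-ones vector. Since $\mathbf Z\boldsymbol\delta=\boldsymbol\delta$ and $\mathbf{S1}=\mathbf 1$, the space $E=\mathcal B\boldsymbol\delta+\mathcal B\mathbf 1$ has dimension at most $L+M$.

Fix positive integers $a,b$ and a small $\epsilon>0$. Let $\omega_1,\dots,\omega_a$ be the $a$-th roots of $\epsilon$ and $\zeta_1,\dots,\zeta_b$ its $b$-th roots. Define

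$$\mathbf A=\mathbf I-\epsilon\mathbf S^a=\prod_j(\mathbf I-\omega_j\mathbf S),\qquad \mathbf C=\mathbf I-\epsilon\mathbf Z^b=\prod_i(\mathbf I-\zeta_i\mathbf Z),$$

$$\mathbf u_j=(\mathbf I-\omega_j\mathbf S)^{-1}\boldsymbol\delta,\qquad \mathbf v_i=(\mathbf I-\zeta_i\mathbf Z)^{-1}\mathbf 1.$$

Let $\mathcal U_K$ be the span of all $\mathbf Z^m\mathbf u_j$ with $0\le m<K$, and $\mathcal V_K$ the span of all $\mathbf S^\ell\mathbf v_i$ with $0\le \ell<K$.

*Lemma 2:* Suppose that $aK+bK'\le N$. Then $\mathcal U_K$ and $\mathcal V_{K'}$ have dimensions $aK$ and $bK'$. As $\epsilon\to0$, they converge to subspaces with trivial intersection.

*Proof:* The vector $\mathbf Z^m\mathbf u_j$ is proportional to $((q^m\omega_j)^n)_{0\le n<N}$. The $aK$ ratios $q^m\omega_j$ are distinct because $K\le N/a$. Hence $\mathcal U_K$ is the solution space of the linear recurrence with these characteristic roots. The roots tend to zero, so $\mathcal U_K$ tends to the space of vectors supported on $0\le n<aK$.

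The same argument in the Fourier basis shows that $\mathcal V_{K'}$ tends to $\operatorname{span}\{\mathbf Z^n\mathbf 1:0\le n<bK'\}$. A vector in both limits is given by a polynomial of degree less than $bK'$ with at least $N-aK\ge bK'$ zeros, so it vanishes. ∎

### B. Signaling Scheme I: Scalar Recursion Modulation

Our first scheme, called SRM, writes the data into the coefficients of one recursion.

<u>SRM Signaling</u>: Fix a small $\gamma\ne0$. The data is an operator $\mathbf P\in\operatorname{span}\{\mathbf Z^m\mathbf S^\ell:0\le\ell\le a,\ 0\le m\le b\}$ close to $\mathbf{AC}$. The transmitted signal is $\mathbf x=\mathbf P^{-1}(\mathbf 1+\gamma\boldsymbol\delta)$.

*Theorem 1 (SRM Pre-Log):* If $a<L$, $b<M$, and $aM+bL\le N$, then $N\chi_0\ge ab-2(L+M)$. In the large-packet limit with $\Delta>1/2$, it follows that $\liminf\chi_0\ge1/(4\Delta)$.

*Proof:* The operators $\mathbf Z^m\mathbf S^\ell\mathbf P$ with $\ell<L-a$ and $m<M-b$ are linearly independent, belong to $\mathcal B$, and map $\mathbf x$ into $E$. Therefore

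$$\dim F(\mathbf x)\le aM+bL-ab+L+M.$$

Let $\mathcal J$ be the image of the differential of $(\mathbf P,\mathbf H)\mapsto\mathbf{Hx}$ at $(\mathbf{AC},\mathbf C)$, and let $\mathbf x_0$ be the signal there. Then $\mathcal J$ contains $\mathcal B\mathbf x_0$, as well as $\mathbf A^{-1}\dot{\mathbf P}\mathbf x_0$ for every perturbation $\dot{\mathbf P}$.

Put $\tilde{\mathbf v}_i=(\mathbf I-\zeta_i\mathbf Z)^{-1}\mathbf C\mathbf x_0$, and define $\tilde{\mathcal V}_K$ from these vectors as before. Each $\tilde{\mathbf v}_i$ is a polynomial in $\mathbf Z$ of degree $b-1$ applied to $\mathbf x_0$. Hence

$$\mathcal J\supseteq\tilde{\mathcal V}_L+\mathbf A^{-1}\tilde{\mathcal V}_a=\mathbf A^{-1}\tilde{\mathcal V}_{L+a}.$$

Next, for $m<M-b$, the operator $\mathbf Z^m(\mathbf I-\mathbf S)(\mathbf I-\omega_j\mathbf S)^{-1}\mathbf{AC}$ belongs to $\mathcal B$. It maps $\mathbf x_0$ to

$$\gamma\mathbf Z^m(\mathbf I-\mathbf S)\mathbf u_j\equiv\gamma(1-\omega_j^{-1})\mathbf Z^m\mathbf u_j\pmod E.$$

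Thus $\mathcal J+E\supseteq\mathcal U_{M-b}+\mathbf A^{-1}\tilde{\mathcal V}_{L+a}$.

We have $\mathbf A\to\mathbf I$ as $\epsilon\to0$, and $\tilde{\mathbf v}_i\to\mathbf v_i/(1-\epsilon)$ as $\gamma\to0$. By Lemma 2, the last sum has dimension $aM+bL$ if first $\epsilon$ and then $\gamma$ is chosen small. So $\dim\mathcal J\ge aM+bL-L-M$, and Lemma 1(a) gives the first claim. For the second, take $a=\lfloor N/2M\rfloor$ and $b=\lfloor N/2L\rfloor$. ∎

### C. Signaling Scheme II: Coupled Recursion Modulation

SRM carries about $ab$ symbols. The second scheme, called CRM, carries about $2ab$ and enlarges $F(\mathbf x)$ by about $ab$ dimensions. Its equations have the form of Roesser's state-space model [12], with delay and Doppler as the two directions.

<u>CRM Signaling</u>: The data is a pair of matrices $\boldsymbol\Gamma\in\mathbb C^{a\times b}$ and $\boldsymbol\Lambda\in\mathbb C^{b\times a}$ close to zero. The transmitter solves

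$$(\mathbf I-\omega_j\mathbf S)\mathbf s_j=\boldsymbol\delta+\sum_i\Gamma_{ji}\mathbf t_i,\qquad(\mathbf I-\zeta_i\mathbf Z)\mathbf t_i=\mathbf 1+\sum_j\Lambda_{ij}\mathbf s_j\tag{4}$$

and sends $\mathbf x=\sum_j\mathbf s_j+\sum_i\mathbf t_i$.

*Theorem 2 (CRM Pre-Log):* If $2a\le L$, $2b\le M$, and $aM+bL+2ab\le N$, then $N\chi_0\ge2ab-2(L+M)$. In the large-packet limit with $\Delta>2/3$, it follows that $\liminf\chi_0\ge\psi(\Delta)$.

*Proof:* By (4), each $\mathbf{Ss}_j$ and each $\mathbf{Zt}_i$ is a combination of $\boldsymbol\delta$, $\mathbf 1$, and the vectors $\mathbf s_{j'},\mathbf t_{i'}$. Induction on the total degree of the shift gives

$$F(\mathbf x)\subseteq E+\operatorname{span}\{\mathbf Z^m\mathbf s_j,\ \mathbf S^\ell\mathbf t_i:m<M,\ \ell<L\}.$$

Hence $\dim F(\mathbf x)\le aM+bL+L+M$.

Let $\mathcal J$ be the image of the differential at $\boldsymbol\Gamma=\mathbf 0$, $\boldsymbol\Lambda=\mathbf 0$, $\mathbf H=\mathbf I$, where the signal is $\mathbf x_0=\sum_j\mathbf u_j+\sum_i\mathbf v_i$. It contains $\mathcal B\mathbf x_0$ and all vectors

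$$(\mathbf I-\omega_j\mathbf S)^{-1}\mathbf v_i,\qquad(\mathbf I-\zeta_i\mathbf Z)^{-1}\mathbf u_j.\tag{5}$$

Let $p$ be a polynomial of degree less than $L$, and let $m<M-b$. The operator $\mathbf Z^mp(\mathbf S)\mathbf C\in\mathcal B$ maps each $\mathbf v_i$ into $E$. Since $\mathbf{Su}_j=\omega_j^{-1}(\mathbf u_j-\boldsymbol\delta)$,

$$\mathbf Z^mp(\mathbf S)\mathbf C\mathbf x_0\equiv\sum_j\Big[p(\omega_j^{-1})\,\mathbf Z^m\mathbf u_j-\epsilon\,p(q^{-b}\omega_j^{-1})\,\mathbf Z^{m+b}\mathbf u_j\Big]\pmod E.$$

The $2a\le L$ evaluation points are distinct because $0<ab<N$, so interpolation isolates each term. As $2b\le M$, this gives $\mathcal U_M\subseteq\mathcal J+E$. The operators $\mathbf S^\ell p(\mathbf Z)\mathbf A$, with $\ell<L-a$ and $\deg p<M$, give $\mathcal V_L\subseteq\mathcal J+E$ in the same way.

Combining these inclusions with (5) and using partial fractions, we obtain

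$$\mathcal J+E\supseteq\mathbf C^{-1}\mathcal U_{M+b}+\mathbf A^{-1}\mathcal V_{L+a}.$$

Both $\mathbf A$ and $\mathbf C$ tend to $\mathbf I$. By Lemma 2, this sum has dimension $aM+bL+2ab$ for small $\epsilon$, and Lemma 1(a) gives the first claim.

For the second, take $a=\lfloor\theta L\rfloor$ and $b=\lfloor\theta M\rfloor$, where $\theta>0$ solves $2\theta+2\theta^2=N/LM$. Then $\theta\le1/2$ eventually, and $2ab/N\to\psi(\Delta)$. ∎

## IV. Limits of SNR-Independent Signaling

We now bound the size of every family of subspaces $F(\mathbf x)$. If $\mathbf S$ and $\mathbf Z$ commuted, the corresponding problem would be to count line bundles on curves through their determinantal representations [13], [14]. Difference equations are treated from a similar viewpoint in [15]. These works motivate the argument, but the proof needs only the following standard facts.

### A. Review of Matrix Pencils

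A *pencil* $\mathcal E$ consists of finite-dimensional spaces $E',E''$ and two linear maps $E'\to E''$. Its *rank* is $\operatorname{rk}\mathcal E=\dim E''-\dim E'$. A morphism is a pair of linear maps that intertwines both. We write $\hom$, $\operatorname{ext}$, and $\operatorname{end}$ for the dimensions of $\operatorname{Hom}$, $\operatorname{Ext}^1$, and $\operatorname{End}$.

The *chain* $\mathcal P_n$, $n\ge0$, maps the polynomials of degree less than $n$ to those of degree at most $n$, by inclusion and by multiplication by $z$. By Kronecker's theorem, every pencil is a direct sum of chains (rank $1$), transposed chains (rank $-1$), and a *regular* pencil. In a regular pencil some combination of the two maps is invertible, and its *size* is $\dim E'$. We use the following facts [16, Sec. 3.2].

- (K1) Higher Ext groups vanish, and $\hom(\mathcal P_n,\mathcal E)-\operatorname{ext}(\mathcal P_n,\mathcal E)=\dim E'-(n-1)\operatorname{rk}\mathcal E$.
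- (K2) $\hom(\mathcal P_n,\mathcal P_{n'})=(n'-n+1)^+$, so $\operatorname{ext}(\mathcal P_n,\mathcal P_{n'})=0$ for $n\le n'$. If $\mathcal Q$ is regular of size $b$, then $\hom(\mathcal P_n,\mathcal Q)=b$.
- (K3) There is no nonzero morphism from a regular pencil to a chain, or from a transposed chain to a chain or a regular pencil.

Let $\mathcal R$ be the pencil $(\mathbf I,\mathbf Z)$ on $\mathbb C^N$. It is the sum of $N$ regular pencils $\mathcal R_n$ of size one, with distinct eigenvalues $q^n$. By (K3), a subpencil of $\mathcal R$ of rank $a$ is a sum of $a$ chains and some distinct $\mathcal R_n$. In particular, subpencils of $\mathcal R$ have finitely many isomorphism types.

The *twist* $\mathcal E^\sigma$ is obtained by multiplying the second map by $q$. Chains are isomorphic to their twists, and $\mathbf S$ is a morphism $\mathcal R^\sigma\to\mathcal R$.

### B. Counting the Received Subspaces

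For an input $\mathbf x$ and any $\ell\ge0$, define

$$F_\ell=\operatorname{span}\{\mathbf Z^m\mathbf S^i\mathbf x_k:0\le i<\ell,\ 0\le m<M,\ 1\le k\le N_T\}.$$

Thus $F_L=F(\mathbf x)$, and $F_{\ell+1}=F_\ell+\mathbf SF_\ell$ for $\ell\ge1$. Let $\mathcal F_\ell$ be the subpencil $(F_\ell,\,F_\ell+\mathbf ZF_\ell)$ of $\mathcal R$, and put

$$d_\ell=\dim F_\ell,\qquad a_\ell=\operatorname{rk}\mathcal F_\ell\ge0,\qquad b_\ell=d_{\ell+1}-d_\ell,\qquad r_\ell=a_{\ell+1}-a_\ell.$$

The sequence $b_\ell$ is nonincreasing, because $\mathbf S$ maps $F_{\ell+1}/F_\ell$ onto $F_{\ell+2}/F_{\ell+1}$.

Let $\mathcal P$ be the sum of $N_T$ copies of $\mathcal P_M$. Let $\pi_\ell:\mathcal P\to\mathcal F_{\ell+1}$ send $z^m$ in the $k$-th copy to $\mathbf Z^m\mathbf S^\ell\mathbf x_k$. This morphism is onto modulo $\mathcal F_\ell$. By (K2), every chain summand $\mathcal P_n$ of $\mathcal F_{\ell+1}/\mathcal F_\ell$ therefore has $n\ge M$. This has two consequences.

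First, if $b_\ell<M$, the quotient has no chain summands. Then either $r_\ell\le-1$, or $r_\ell=0$ and the quotient is regular. We call $\ell$ a *regular index* if $b_\ell<M$ and $r_\ell=0$.

Second, $b_\ell\ge r_\ell M$ always. If $0\le b\le\min(M,b_{\ell-1})$ and $i<\ell$, then $b_i\ge b+r_i(M-b)$, as is seen by treating $r_i\le0$ and $r_i\ge1$ separately. Summing over $i$ gives

$$d_\ell\ge a_\ell(M-b)+b\ell,\qquad 0\le b\le\min(M,b_{\ell-1}).\tag{6}$$

For a regular index $\ell$, define subpencils $\mathcal G_i=(G_i',G_i'')$ of $\mathcal R$ by

$$\mathcal G_{\ell+1}=\mathcal F_{\ell+1},\qquad\mathcal G_\ell=\mathcal F_\ell,\qquad\mathcal G_{i-1}=\mathcal G_i\cap\mathbf S^{-1}\mathcal G_i\quad(1\le i\le\ell).$$

Partition the inputs by the numbers $d_\ell,a_\ell$ for $\ell\le L+N+1$, and by the isomorphism types of $\mathcal G_0,\mathcal G_1$ at each regular index $\ell\le L+N$. This gives finitely many constructible cells.

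*Lemma 3 (Size of a Family):* Let $\ell\le L+N$ be a regular index on a cell, and write $a=a_\ell$, $b=b_\ell$. For $1\le i\le\ell+1$, the space $G_i'$ contains $F_i$ and has dimension $d_\ell-(\ell-i)b$. As $\mathbf x$ ranges over the cell, it moves in a family of dimension at most

$$2ab-(aM+b\ell-d_\ell)^++2a+3b+1.\tag{7}$$

*Proof: Step 1 (the layers).* Downward induction gives $\mathcal F_i\subseteq\mathcal G_i$. For $1\le i\le \ell$, the map $\mathbf S$ induces an injection $\mathcal G_i/\mathcal G_{i-1}\to\mathcal G_{i+1}/\mathcal G_i$, which is a morphism up to a twist. The composite injection from $\mathcal G_{i+1}/\mathcal G_i$ to $\mathcal F_{\ell+1}/\mathcal F_\ell$ is already onto when restricted to the image of $\pi_i$.

Hence every layer $\mathcal G_{i+1}/\mathcal G_i$ is regular of size $b$, and $\pi_i$ maps onto it. All the $\mathcal G_i$ have rank $a$, the dimension formula holds, and $\mathcal G_{i+1}=\mathcal G_i+\mathbf S\mathcal G_i$ for $1\le i\le\ell$. It therefore suffices to bound the dimension $\mu$ of the family of pairs $(\mathcal G_0,\mathcal G_1)$.

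*Step 2 (a parameter count).* Fix abstract pencils $\mathcal E_0,\mathcal E_1$ of the given isomorphism types. The pairs of embeddings $(\phi^0,\phi)$ of $(\mathcal E_0,\mathcal E_1)$ into $\mathcal R$ whose images belong to the family form a constructible set of dimension $\mu+\operatorname{end}\mathcal E_0+\operatorname{end}\mathcal E_1$. Each such pair defines morphisms

$$\iota=\phi^{-1}\phi^0:\mathcal E_0\to\mathcal E_1,\qquad\varsigma=\phi^{-1}\mathbf S\phi^0:\mathcal E_0^\sigma\to\mathcal E_1,$$

and is determined by $(\iota,\varsigma,\phi)$.

For fixed $(\iota,\varsigma)$, the components $\phi_n\in\operatorname{Hom}(\mathcal E_1,\mathcal R_n)$ satisfy $\phi_n\varsigma=\phi_{n-1}\iota$. The component $\phi_{N-1}$ has at most $a+1$ free parameters. Given $\phi_n$, the component $\phi_{n-1}$ is determined up to $\operatorname{Hom}(\operatorname{coker}\iota,\mathcal R_{n-1})$. These spaces have total dimension at most $b$, since the cokernel is regular of size $b$ and the eigenvalues $q^n$ are distinct. Thus

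$$\mu\le\big[\hom(\mathcal G_0,\mathcal G_1)-\operatorname{end}\mathcal G_1\big]+\big[\hom(\mathcal G_0^\sigma,\mathcal G_1)-\operatorname{end}\mathcal G_0\big]+a+b+1.\tag{8}$$

*Step 3 (the second bracket).* Twisting preserves the chains of $\mathcal G_0$, and its regular part is a sum of distinct $\mathcal R_n$. With (K3), this gives $\hom(\mathcal G_0^\sigma,\mathcal G_0)\le\operatorname{end}\mathcal G_0$. By (K2), $\hom(\mathcal G_0^\sigma,\mathcal G_1/\mathcal G_0)\le ab+b$, where the term $b$ accounts for the regular part. So the second bracket is at most $ab+b$.

*Step 4 (the first bracket).* Let $\mathcal N_i$ be the kernel of $\mathcal P\to\mathcal G_{i+1}/\mathcal G_i$. It is a subpencil of $\mathcal P$ of rank $N_T$. By (K2) and (K3), it has the form $\bigoplus_{k=1}^{N_T}\mathcal P_{M-m_k}$, with $m_k\ge0$ and $\sum_km_k=b$.

Put $\eta(m)=\hom(\mathcal P_{M-m},\mathcal G_1)$. By (K2), $\eta$ is convex and its increments are at most $a$. Apply $\operatorname{Hom}(\cdot,\mathcal G_1)$ to the exact sequence $0\to\mathcal N_0\to\mathcal G_0\oplus\mathcal P\to\mathcal G_1\to0$. This gives

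$$\hom(\mathcal G_0,\mathcal G_1)-\operatorname{end}\mathcal G_1\le\sum_k[\eta(m_k)-\eta(0)]\le\eta(b)-\eta(0)\le\min\{ab,\eta(b)\}.$$

It remains to compute $\eta(b)$. Since $\operatorname{ext}(\mathcal P_{M-b},\mathcal N_i)=0$, every morphism $\mathcal P_{M-b}\to\mathcal G_{i+1}/\mathcal G_i$ lifts to $\mathcal P$, and hence to $\mathcal G_{i+1}$. Consequently,

$$\operatorname{ext}(\mathcal P_{M-b},\mathcal G_i)\le\operatorname{ext}(\mathcal P_{M-b},\mathcal G_{i+1}).$$

The pencil $\mathcal G_{\ell+1}$ is a quotient of $\mathcal P^{\ell+1}$, so its Ext group vanishes by (K1) and (K2). Therefore $\operatorname{ext}(\mathcal P_{M-b},\mathcal G_1)=0$, and (K1) gives

$$\eta(b)=d_\ell-(\ell-1)b-(M-b-1)a=ab-(aM+b\ell-d_\ell)+a+b.$$

Substituting both brackets into (8) proves (7). ∎

### C. The Converse

The index $L$ need not be regular, so we apply Lemma 3 on either side of it. Fix a cell with $d_L<LM$, and normalize:

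$$\kappa=d_L/LM,\qquad\alpha=a_L/L,\qquad\beta=b_L/M,\qquad g=\text{gain}/LM.$$

Monotonicity of $b_\ell$ and (6) give $\alpha,\beta\le\kappa<1$ and

$$(1-\alpha)(1-\beta)\ge1-\kappa.\tag{9}$$

Whenever Lemma 3 is used below, $a\le L$ and $b\le M$. Its last three terms then contribute $O(1/L+1/M)$ to $g$, uniformly in the cell and in the numbers of antennas. We omit this error from all bounds on $g$.

<u>Forward Bound</u>: Let $\ell_2$ be the first regular index with $\ell_2\ge L$. Since $b_\ell<M$ for $\ell\ge L$, the rank drops at every step from $L$ to $\ell_2$. Hence $\ell_2$ exists, and $\ell_2-L\le a_L-a_{\ell_2}$.

Put $\alpha_2=a_{\ell_2}/L\le\alpha$ and $\beta_2=b_{\ell_2}/M\le\beta$. The space $G_L'$ built at $\ell_2$ contains $F(\mathbf x)$ with normalized codimension

$$h=\frac1{LM}\sum_{L\le\ell<\ell_2}(b_\ell-b_{\ell_2})\le(\alpha-\alpha_2)(\beta-\beta_2).$$

For $N_R=1$, Lemma 3 therefore gives

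$$g\le2\alpha_2\beta_2+h-(\alpha_2+\beta_2-\kappa-h)^+.\tag{10}$$

<u>Backward Bound</u>: Let $\ell_1$ be the largest index below $L$ that is regular or has $b_{\ell_1}\ge M$. It exists, since otherwise $a_L<a_0=0$. Put

$$\alpha_1=\frac{a_{\ell_1+1}}L,\qquad\beta_1=\min\Big\{\frac{b_{\ell_1}}M,1\Big\},\qquad\lambda=\frac{L-1-\ell_1}L,\qquad\kappa'=\frac{d_{\ell_1+1}}{LM}+\lambda\beta_1.$$

For $\ell_1<\ell<L$ we have $r_\ell\le-1$ and $b_\ell\ge b_L$. Hence $\lambda\le\alpha_1-\alpha$ and $\kappa'\le\kappa+\lambda(\beta_1-\beta)$. Applying (6) at $\ell_1+1$, with $b=0$ and with $b=\beta_1M$, we obtain

$$\alpha\le\alpha_1\le\kappa,\qquad\beta\le\beta_1\le1,\qquad\alpha_1+\beta_1-\alpha_1\beta_1\le\kappa'\le\kappa+(\alpha_1-\alpha)(\beta_1-\beta).\tag{11}$$

If $\beta_1<1$, then $\ell_1$ is regular. Since $F_{\ell_1+1}$ determines $F(\mathbf x)$, Lemma 3 then gives, for every $N_R$,

$$g\le2\alpha_1\beta_1-(\alpha_1+\beta_1-\kappa')^+.\tag{12}$$

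*Theorem 3 (Exact Pre-Log):* Consider the channel (2) with $N_R=1$ and any $N_T$. If $\Delta\le2/3$ or $\Delta\ge1$, then the SNR-independent pre-log $\chi_0$ converges in the large-packet limit to the value in (1).

*Proof:* The lower bounds are (3), Theorem 1, and Theorem 2. For the upper bound, Lemma 1(b) gives $\chi_0\le(LM/N)\max g$. Using $\mathbb C^N$ as the containing subspace shows that every cell, including one with $\kappa\ge1$, satisfies

$$g\le N/LM-\kappa.\tag{13}$$

*The range $\Delta\ge1$.* Let $\kappa^*=\sqrt{1+2/\Delta}-1\le\sqrt3-1$. Then

$$1/\Delta-\kappa^*=(\kappa^*)^2/2=\psi(\Delta)/\Delta.$$

By (13), it suffices to prove that $g\le\kappa^2/2$ whenever $\kappa\le\sqrt3-1$.

If $\alpha+\beta\le\kappa$, then (10) gives

$$g\le2\alpha_2\beta_2+(\alpha-\alpha_2)(\beta-\beta_2)\le2\alpha\beta\le\kappa^2/2.$$

Suppose instead that $\alpha+\beta>\kappa$, and put $t=\alpha_1+\beta_1-\kappa$. By (11), $0<t\le1$ and $\kappa'<\kappa+t^2/4<1$. In particular, $\beta_1<1$. The lower bound on $\kappa'$ in (11) now yields

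$$4t<(\kappa+t)^2+t^2.$$

For $\kappa\le\sqrt3-1$, this inequality fails at $t=1/3$ and at $t=1$. By convexity it fails between them, so $t<1/3$. Then (12) gives

$$g\le\frac{(\kappa+t)^2}2-t+\frac{t^2}4=\frac{\kappa^2}2-t\Big(1-\kappa-\frac{3t}4\Big)\le\frac{\kappa^2}2.$$

*The range $\Delta\le2/3$.* Let $\theta=\min\{1,1/(2\Delta)\}\ge3/4$ and $\kappa^*=2\theta-\theta^2$. The value in (1) equals $1-\Delta\kappa^*$, which is at least $\Delta\theta^2$. By (13), it suffices to prove that $g\le\theta^2$ whenever $\kappa<\kappa^*$.

In that case (9) gives $\alpha+\beta\le2\theta$. Write $\alpha_2+\beta_2=2(\theta-\tau)$ with $0\le\tau\le\theta$. Then $h\le\tau^2$, and (10) gives

$$g\le2(\theta-\tau)^2+\tau^2-(\theta^2-2\tau-\tau^2)^+.$$

If $\tau\ge\theta/3$, the first two terms sum to $\theta^2+(\theta-\tau)(\theta-3\tau)\le\theta^2$. If $\tau<\theta/3$, the whole expression is at most $\theta^2+\tau(4\tau+2-4\theta)$, which is at most $\theta^2$ because $\theta\ge3/4$. ∎

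The backward bound also limits what the spatial dimension can add.

*Theorem 4 (Arbitrary Arrays):* Consider the channel (2) with any $N_T$ and $N_R$, which may grow with the packet. In the large-packet limit with $\Delta>2$, the SNR-independent pre-log satisfies

$$\psi(\Delta)\le\liminf\chi_0\le\limsup\chi_0\le\psi(\Delta-2).$$

Both bounds are $1/(2\Delta)+O(\Delta^{-2})$.

*Proof:* The lower bound is Theorem 2. For the upper bound, every cell eventually has $\kappa\le N/LM<1/2$. By (11), $\alpha_1+\beta_1-2\alpha_1\beta_1\le\kappa$, that is,

$$(1-2\alpha_1)(1-2\beta_1)\ge1-2\kappa>0.$$

Since $\alpha_1\le\kappa<1/2$, it follows that $\beta_1<1/2$ and $\alpha_1+\beta_1\le1-\sqrt{1-2\kappa}$. Now (12) gives

$$\limsup\chi_0\le\frac\Delta2\Big(1-\sqrt{1-2/\Delta}\Big)^2=\psi(\Delta-2).\qquad∎$$

*Remark 1:* For SNR-independent signaling with $\Delta>2$, arrays of unlimited size thus do no more than lower the argument of $\psi$ by two. As $\Delta$ grows, CRM between a single pair of antennas attains a fraction of the optimum that tends to one.

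## V. Inputs That Depend on the SNR

For the sparse channels of [8], a fixed input distribution attains the capacity pre-log. To mark the scope of Theorems 3 and 4, we show that this fails for strongly overspread channels. The input below uses geometrically increasing power levels, a device familiar from [17], [18].

*Proposition 1 (Separation):* Let $N_T=N_R=1$ and $L=M$. Let $\chi=\liminf_{\rho\to\infty}C(\rho)/\log\rho$, where $C(\rho)$ is the capacity of (2) per sample. In the large-packet limit,

$$\liminf\chi\ge\int_0^1\Big(\frac{1-u}3-\frac{\Delta u^2}2\Big)^+du.$$

The integral is asymptotic to $\frac29\sqrt{2/(3\Delta)}$, so its ratio to $\psi(\Delta)$ is unbounded as $\Delta\to\infty$.

*Proof:* Let $\mathbf e_0$ be a unit eigenvector of the unitary matrix $\mathbf S^{-1}\mathbf Z$. The vectors $\mathbf e_n=\mathbf S^n\mathbf e_0$, $0\le n<N$, are eigenvectors with distinct eigenvalues, so they form an orthonormal basis. Moreover, $\mathbf Z^m\mathbf S^\ell\mathbf e_n$ is a unimodular multiple of $\mathbf e_{n+\ell+m}$.

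Let $R=\lfloor N/3L\rfloor$, let $\xi_{i,t}$ be i.i.d. $\mathcal{CN}(0,1)$, and send

$$\mathbf x=\sum_{i=0}^{R-1}\sum_{t=1}^L\rho^{(t-L)/2L}\,\xi_{i,t}\,\mathbf e_{3Li+t}.$$

This meets the power constraint for $\rho\ge1$. The responses to different values of $i$ do not overlap. For $1\le t\le L$, the rescaled outputs $\tilde y_{i,t}=\rho^{-t/2L}\mathbf e_{3Li+t}^H\mathbf y$ are therefore

$$\tilde y_{i,t}=\sum_{\ell+m<t}c_{it\ell m}\,\rho^{-(\ell+m)/2L}H_v(\ell,m)\,\xi_{i,t-\ell-m}+\rho^{-t/2L}w_{i,t},$$

with $|c_{it\ell m}|=1$. Given the channel and the noise, the map $\xi\mapsto\tilde{\mathbf y}$ is triangular with diagonal $H_v(0,0)$. Hence the differential entropy of $\tilde{\mathbf y}$ is bounded below uniformly in $\rho$.

Assign level $\ell+m$ to $H_v(\ell,m)$ and level $t$ to $w_{i,t}$, and let $\Sigma$ be the sum of the $RL$ smallest levels. Given $\xi$, the vector $\tilde{\mathbf y}\in\mathbb C^{RL}$ is Gaussian. By the Cauchy–Binet formula, the determinant of its covariance has expectation $O(\rho^{-\Sigma/L})$. Jensen's inequality then gives

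$$I(\mathbf x;\mathbf y)\ge(\Sigma/L)\log\rho-O(1).$$

At most $J(J+1)/2+RJ$ of the levels are smaller than $J$, so

$$\chi\ge\frac{\Sigma}{LN}\ge\frac1{LN}\sum_{J=1}^{L}\Big(RL-RJ-\frac{J(J+1)}2\Big)^+.$$

Since $R/L\to1/(3\Delta)$ and $L^2/N\to\Delta$, this Riemann sum converges to the stated integral. ∎

By Theorem 3, for $L=M$, large $\Delta$, and large packets, no fixed input distribution attains the capacity pre-log of this channel. The exact capacity pre-log is not determined here, nor is the limit of $\chi_0$ for $2/3<\Delta<1$.

## References

[1] W. U. Bajwa, A. Sayeed, and R. Nowak, "Compressed sensing of wireless channels in time, frequency, and space," in *Proc. Asilomar Conf.*, 2008.

[2] T. Kailath, "Measurements on time-variant communication channels," *IRE Trans. Inform. Theory*, 1962.

[3] A. P. Kannu and P. Schniter, "On communication over unknown sparse frequency-selective block-fading channels," arXiv:1006.1548.

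[4] A. P. Kannu and P. Schniter, "On the spectral efficiency of noncoherent doubly selective block-fading channels," *IEEE Trans. Inform. Theory*, 2010.

[5] U. Salim and D. Slock, "Asymptotic capacity of underspread and overspread doubly selective MIMO channels," EURECOM publication 2651.

[6] S. Herbert, I. Wassell, and T.-H. Loh, "A simple lower bound on the noncoherent capacity of highly underspread fading channels," arXiv:1406.5926.

[7] Y. Wu, S. Shamai, and S. Verdú, "Information dimension and the degrees of freedom of the interference channel," *IEEE Trans. Inform. Theory*, 2015.

[8] Y. Xiong, W. Zhao, F. Liu, S. Jin, and J. Zhang, "Exact degrees of freedom of spatially sparse MIMO channels without prior CSI," arXiv:2609.07926.

[9] G. Koliander, E. Riegler, G. Durisi, and F. Hlawatsch, "Degrees of freedom of generic block-fading MIMO channels without a priori channel state information," *IEEE Trans. Inform. Theory*, 2014.

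[10] A. Rényi, "On the dimension and entropy of probability distributions," *Acta Math. Acad. Sci. Hungar.*, 1959.

[11] Y. Yomdin and G. Comte, *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.

[12] R. P. Roesser, "A discrete state-space model for linear image processing," *IEEE Trans. Automat. Control*, 1975.

[13] A. Beauville, "Determinantal hypersurfaces," *Michigan Math. J.*, 2000.

[14] H. Larson and S. Vemulapalli, "Brill–Noether theory of smooth curves in the plane and on Hirzebruch surfaces," preprint, 2024.

[15] E. M. Rains, "The noncommutative geometry of elliptic difference equations," preprint, 2016.

[16] C. M. Ringel, *Tame Algebras and Integral Quadratic Forms*. Springer, 1984.

[17] A. Lapidoth, "On the high-SNR capacity of noncoherent networks," *IEEE Trans. Inform. Theory*, 2005.

[18] T. Koch and A. Lapidoth, "On multipath fading channels at high SNR," arXiv:0901.0521.
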